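# Sample Average Approximation Is Minimax Optimal, up to Logarithms, among Two-Stage Distributionally Robust Models Whose Ambiguity Sets Depend Only on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust optimization (DRO) is often adopted to regularize the sample average approximation (SAA). We determine, up to logarithmic factors, how much it can achieve in the worst case for two-stage linear programs with random right-hand sides. We allow any ambiguity set that is computed from the sample without consulting the optimization model. The first-stage region is a polytope in the unit ball of $\mathbb R^d$, and the recourse cost is 1-Lipschitz in the decision and bounded on the true support. For every way of computing the ambiguity set, there is an instance on which, with probability at least 0.9 over $n$ observations, every exact DRO solution has regret $\Omega(\min\{1,d/(n\log d)\})$. The minimax regret of such DRO models therefore matches that of SAA up to logarithms, although a ridge penalty attains $O(n^{-1/2})$ in every dimension. These instances have a very large second stage. For ambiguity sets that leave deterministic right-hand sides fixed, we also give instances of polynomial size with regret $\Omega(1/\log^2 n)$. Both bounds persist when the best of a prescribed finite number of ambiguity sets is chosen in hindsight.

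**Keywords:** Distributionally robust optimization, two-stage stochastic programming, sample complexity, tree codes.

## 1 Introduction

In a two-stage stochastic program, a first-stage decision is followed by a random outcome and then by a recourse action. When the distribution is known only through a sample, SAA optimizes against the empirical distribution, whereas DRO optimizes against the least favorable member of an ambiguity set. One reason to prefer DRO is the hope that it overfits less. Wasserstein balls come with finite-sample certificates [17], and for several learning models they act as penalties on the decision [2, 11].

Duque, Mehrotra, and Morton [9] ask which ambiguity sets are worth using when the randomness is confined to the right-hand side of the recourse problem. They observe that a Wasserstein ball with support $\mathbb R^m$ returns the SAA decision; see Byeon [6] for the supports to which this extends. They then propose box supports and quadratic transport costs. Both change the decision, and both help in some of their experiments. This leaves a basic question: does any choice of ambiguity set reduce the number of observations needed for this class of problems?

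There is room for such a reduction. In convex Lipschitz problems, SAA with a ridge penalty has regret $O(n^{-1/2})$ in every dimension [3, 19]; Liu and Tong [16] weaken the assumptions. Plain SAA has no such guarantee. Shalev-Shwartz et al. [19] show that it can fail in dimension exponential in $n$. Feldman [10] shows that some SAA solution can fail in linear dimension, and Burla and Livni [5] show that all of them can. Carmon et al. [7] prove the matching upper bound $\tilde O(d/n+n^{-1/2})$. These lower bounds concern the sample average. A DRO model may reweight the observations, move them, or add scenarios that were never observed.

Other comparisons of DRO with SAA fix the problem and let $n$ grow. Lam [14] rules out first-order gains for a class of smooth modifications of SAA; see also [15]. Smaller gains are possible on particular distributions [1, 12]. Van Parys et al. [20] prove that a DRO model is optimal for a different criterion, the reliability of the predicted cost.

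We answer the question for all ambiguity sets that depend on the data but not on the optimization model. This covers the sets in [9], as well as divergence, moment, and kernel sets. Under the normalization (A.1)–(A.4) below, and for exact optimal solutions, we prove the following.

- No such set improves the worst-case regret of SAA by more than logarithmic factors, even if it may perturb every right-hand side (Theorem 1 and Corollary 1). The hard instances have a very large second stage.
- If deterministic right-hand sides are left unperturbed, every such set has regret $\Omega(1/\log^2 n)$ on a linear program of size polynomial in $n$ (Theorem 2). A ridge penalty reaches that accuracy with $O(\log^4 n)$ observations.
- The restriction on the ambiguity set is necessary. One moment constraint that uses the model gives regret $O(\sqrt{\log n/n})$ in every dimension (Proposition 2).

The lower bounds have two parts. First, we build first-stage problems on which every convex nondecreasing function of the observed costs leads to overfitting. Encoding the sample in the decision by an error-correcting code is an idea from [10, 5]. We must also encode the order in which the observations begin to matter, and we use the tree codes of Schulman [18] for this. Second, we hide the problem in a recourse function on which any worst-case expectation reduces, almost exactly, to such a function of the observed costs.

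Section 2 gives the model and known upper bounds. Sections 3 and 4 carry out the two parts of the argument. Section 5 treats ambiguity sets that use the model, and Section 6 concludes.

**Notation**

We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the Euclidean norm. For a vector $\ell$ and a scalar $j$, $\ell\wedge j$ is the componentwise minimum. The distributions on $\Xi$ with finite mean form the set $\mathcal M(\Xi)$. The prefix of length $j$ of a word $\nu$ is $\nu_{\le j}$.

## 2 Data-driven ambiguity sets in two-stage stochastic programming

We consider the model of [9],

$$\min_{x\in\mathcal X}\Big\{c^\top x+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[V(x,\xi)]\Big\},\tag{1}$$

where $\mathcal P\subseteq\mathcal M(\Xi)$, $\Xi\subseteq\mathbb R^m$, and

$$V(x,\xi)=\min_{y\ge0}\{f^\top y: Dy=Bx+\xi\}.\tag{2}$$

Constant terms are obtained by fixing one coordinate of $x$. An *instance* consists of $(\mathcal X,c,B,D,f)$ and a true distribution $\mathbb P^*\in\mathcal M(\Xi)$. With $F(x)=c^\top x+\mathbb E_{\mathbb P^*}[V(x,\xi)]$, the regret of $x$ is $\operatorname{Reg}(x)=F(x)-\min_{\mathcal X}F$. We assume:

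(A.1) $\mathcal X$ is a nonempty polytope in the unit ball of $\mathbb R^d$.

(A.2) $\Pi=\{\pi:D^\top\pi\le f\}$ is a nonempty polytope.

(A.3) $V(\cdot,\xi)$ is 1-Lipschitz on $\mathcal X$ for every $\xi\in\Xi$.

(A.4) $\xi^1,\dots,\xi^n$ are independent draws from $\mathbb P^*$, and $\max_{x\in\mathcal X}|V(x,\xi)|\le2$ holds $\mathbb P^*$-almost surely.

**Definition 1** (Ambiguity rule). *Given $d$, $m$, $n$, and $\Xi$, an ambiguity rule maps each sample $(\xi^1,\dots,\xi^n)$ to a nonempty set $\mathcal P\subseteq\mathcal M(\Xi)$.*

We require only that the supremum in (1) be finite. The set need not be convex, contain the empirical distribution, or shrink with $n$. SAA is the rule that returns the empirical distribution alone. Our lower bounds extend to randomized rules by conditioning on the random seed.

Two known results serve as benchmarks. First, by the stability bound of [3, 19], the minimizer $x^{\rm ridge}$ over $\mathcal X$ of $c^\top x+\frac1n\sum_\sigma V(x,\xi^\sigma)+\|x\|^2/\sqrt n$ satisfies

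$$\mathbb E\operatorname{Reg}(x^{\rm ridge})\le 2/\sqrt n.\tag{3}$$

The second is due to Carmon et al. [7]. We repeat their argument in the form that we need.

**Proposition 1.** *Assume (A.1)–(A.4). Any SAA solution $\hat x$ satisfies*
$$\mathbb E\operatorname{Reg}(\hat x)\le \frac{8d\ln(3n)+6}{n}+\frac4{\sqrt n}.$$

*Proof.* Extend $V(\cdot,\xi)$ from $\mathcal X$ to a convex 1-Lipschitz function on $\mathbb R^d$. Let $x^*$ minimize $F$. Choose subgradients $s(\xi)$ at $x^*$ such that $a(x)=(c+\mathbb Es)^\top(x-x^*)\ge0$ on $\mathcal X$. The function
$$\Gamma(x,\xi)=V(x,\xi)-V(x^*,\xi)-s(\xi)^\top(x-x^*)$$
lies in $[0,4]$ and is 2-Lipschitz in $x$. Let $s_n$ and $\Gamma_n$ denote sample averages. Optimality of $\hat x$ gives $a(\hat x)+\Gamma_n(\hat x)\le2\|s_n-\mathbb Es\|$. Since $\operatorname{Reg}=a+\mathbb E\Gamma$,
$$\operatorname{Reg}(\hat x)\le4\|s_n-\mathbb Es\|+\sup_{\mathcal X}(\mathbb E\Gamma-2\Gamma_n).$$
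The first term has mean at most $4/\sqrt n$. For fixed $x$, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives $\mathbb E\exp(\frac n8(\mathbb E\Gamma-2\Gamma_n))\le1$. Apply this on a $1/n$-net of $\mathcal X$ with at most $(3n)^d$ points. □

## 3 First-stage constructions

The problems in this section have $k$ scenario costs $g_1,\dots,g_k$. A small first-stage reward pushes each cost upward until the decision criterion resists. The criterion cannot resist in unobserved scenarios, so their costs should become large. The obstacle is convexity: averaging several decisions preserves the reward and can lower all of the costs. We arrange that such averaging is almost never optimal.

### 3.1 Traps

Fix integers $k\ge4$ and $G\ge1$, and put $H=kG$. Fix an integer $\Lambda\ge H$ and put $\Theta=2k\Lambda$. Let $\varphi$ be the piecewise linear function with $\varphi(t)=\Theta^{-t}$ at integers $t$. It is convex and strictly decreasing.

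A *shift* $\omega\in\{0,\dots,G-1\}$ defines thresholds $\tau_j=(j+1)G-\omega$. The *level* of $t\in[0,H]$ is the index $\operatorname{lev}(t)=j\in\{0,\dots,k\}$ with $\tau_{j-1}\le t<\tau_j$. We apply $\operatorname{lev}$ to vectors componentwise.

**Definition 2** (Trap). *An $\omega$-trap consists of a polytope $\mathcal X$, an affine function $C$, and convex functions $g=(g_1,\dots,g_k)$ on $\mathcal X$ with two properties.*

*(T.1) For each $t\in\{0,\dots,H\}^k$, some $x\in\mathcal X$ has $C(x)=\sum_i\varphi(t_i)$ and $g(x)\le t$.*

*(T.2) For each $x\in\mathcal X$, there is a random vector $T\in\{0,\dots,H\}^k$ such that $C(x)=\mathbb E\sum_i\varphi(T_i)$ and, for all $\ell\in\{0,\dots,k\}^k$ and $i\in[k]$,*
$$g_i(x)\ge\mathbb E\min\{T_i,\tau_{\ell_i}\}-\Lambda\Pr\big(\operatorname{lev}(T)\wedge\ell_i\ne\ell\wedge\ell_i\big).\tag{4}$$

Taking $\ell=0$ in (4) shows that $g\ge0$. Also $C\ge0$, and (T.1) with $t=0$ gives a point with $C=k$ and $g=0$.

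**Lemma 1.** *Let $S\subseteq[k]$, and let $\Psi:\mathbb R^k\to\mathbb R$ be convex, nondecreasing, and dependent only on the coordinates in $S$. Put $\delta=\varphi(H)/(16\Lambda)$. For all but at most $5k$ shifts $\omega$, the following holds in every $\omega$-trap. If $x$ minimizes $C(x)+\Psi(g(x))$ over $\mathcal X$ to within $\delta$, then $g_i(x)\ge H/2$ for all $i\notin S$.*

*Proof.* Let $t^*$ minimize $\sum_i\varphi(t_i)+\Psi(t)$ over $[0,H]^k$, with value $v^*$. This problem does not involve $\omega$. There is a subgradient $\lambda\in\partial\Psi(t^*)$ such that each $t_i^*$ minimizes
$$\chi_i(t)=\varphi(t)+\lambda_it$$
on $[0,H]$. We have $\lambda\ge0$. For $i\notin S$, we have $\lambda_i=0$ and $t_i^*=H$.

Discard the shifts for which some $t_i^*$ with $i\in S$ lies within distance 2 of a threshold. Each $i$ excludes at most five shifts. Fix a remaining shift and put $\ell^*=\operatorname{lev}(t^*)$. For $j\ge0$,
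$$\ell_i^*>j\quad\Longrightarrow\quad\lambda_i\le\varphi(\tau_j)/\Theta.\tag{5}$$
This is clear for $i\notin S$. For $i\in S$ we have $t_i^*>\tau_j+2$, and $\chi_i(t_i^*)\le\chi_i(t_i^*-1)$ gives $\lambda_i\le\varphi(t_i^*-1)\le\varphi(\tau_j+1)$.

Take $t\in\{0,\dots,H\}^k$, put $\ell=\operatorname{lev}(t)$, and define
$$\Delta_i=\varphi(t_i)+\lambda_i\min\{t_i,\tau_{\ell_i^*}\}-\chi_i(t_i^*).$$
There are three cases.

- If $\ell_i=\ell_i^*$, then $\Delta_i=\chi_i(t_i)-\chi_i(t_i^*)\ge0$.
- If $\ell_i>\ell_i^*=j$, then $i\in S$ and $t_i^*<\tau_j-2$. Convexity gives $\chi_i(t_i^*)\le\chi_i(\tau_j-2)\le\chi_i(\tau_j-1)$. Hence $\lambda_i\ge(\Theta-1)\varphi(\tau_j-1)$ and $\Delta_i\ge\lambda_i-\varphi(\tau_j-1)\ge\varphi(\tau_j)$.
- If $j=\ell_i<\ell_i^*$, then $t_i\le\tau_j-1$ and $t_i^*\ge\tau_j$. By (5), $\Delta_i\ge(\Theta-1-H/\Theta)\varphi(\tau_j)\ge\varphi(\tau_j)$.

Now define
$$E(t)=\sum_i\Delta_i-\Lambda\sum_i\lambda_i\mathbf 1\{\ell\wedge\ell_i^*\ne\ell^*\wedge\ell_i^*\}.$$
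If $\ell=\ell^*$, then $E(t)\ge0$. Otherwise, let $j$ be the least value of $\min\{\ell_i,\ell_i^*\}$ over indices with $\ell_i\ne\ell_i^*$. The first sum is at least $\varphi(\tau_j)$, and the indicator vanishes whenever $\ell_i^*\le j$. By (5), and because $\tau_j\le H$,
$$E(t)\ge(1-k\Lambda/\Theta)\varphi(\tau_j)\ge\varphi(H)/2.$$

For $x\in\mathcal X$, take $T$ from (T.2) and put $e=\Pr(\operatorname{lev}(T)\ne\ell^*)$. The subgradient inequality and (4) yield
$$C(x)+\Psi(g(x))\ge v^*+\mathbb E[E(T)]\ge v^*+e\,\varphi(H)/2.$$
The minimum of the left side is at most $v^*$. To see this, round each $t_i^*$ at random to an adjacent integer, preserving its mean, and average the points supplied by (T.1).

A $\delta$-minimizer therefore has $e\le1/(8\Lambda)$. For $i\notin S$ we have $\ell_i^*=k$, so (4) gives
$$g_i(x)\ge(1-e)(H-G)-\Lambda e\ge 3H/4-2\Lambda e\ge H/2.\qquad\square$$

### 3.2 Traps of nearly linear dimension

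**Lemma 2.** *For all $k\ge4$, $G$, and $\omega$, there is an $\omega$-trap with $\Lambda=4G(2k+1)$ and the following properties. The polytope $\mathcal X$ lies in a unit ball whose dimension depends only on $k$ and is $O(k\log k)$. One coordinate equals $1/3$ on $\mathcal X$. Each $g_i$ is the maximum of $(k+1)^k$ linear functions of norm at most $225H$.*

*Proof.* Put $N=2k+1$.

*Step 1: a tree code.* We assign a unit vector $b(\nu)$ of dimension $O(\log k)$ to every nonempty word $\nu$ over $\{0,\dots,k\}$ of length at most $N$. Whenever two words of length $r$ have a longest common prefix of length $s$, we require
$$\sum_{j\le r}\big(1-b(\nu_{\le j})^\top b(\nu'_{\le j})\big)\ge(r-s)/2.\tag{6}$$

We use Schulman's random convolution argument [18]. Take a prime $P$ between $(12k+6)^4$ and twice that number, and independent uniform $\alpha_0,\alpha_1,\ldots\in\mathbb F_P$. Label a word of length $j$ by $\sum_{u\le j}\alpha_{j-u}\nu_u$.

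Consider the $L=r-s$ positions after the common prefix. The differences of the labels depend only on the differences of the letters, for which there are at most $(2k+1)^L$ possibilities. For each possibility, the label differences are an invertible triangular image of $(\alpha_0,\dots,\alpha_{L-1})$, so they are independent and uniform. At least $L/4$ of them vanish with probability at most $2^LP^{-L/4}$. Since
$$\sum_{L\ge1}\big(2(2k+1)P^{-1/4}\big)^L\le1/2,$$
some choice of the $\alpha_u$ always gives fewer than $L/4$ equal labels.

Represent the $P$ labels by unit vectors with pairwise inner products at most $1/3$. Normalized random sign vectors achieve this in dimension $O(\log P)$. Each unequal label contributes at least $2/3$ to the sum, which proves (6).

*Step 2: comparing levels.* Let $R$ be the least integer with $4^R\ge k$. Put $\theta_r=\frac\pi2 4^{-r}$ and
$$\psi_0(j)=\sum_{r=2}^{R+2}2^r\sin(j\theta_r),\qquad\psi(j)=\psi_0(j)/\psi_0(1).$$
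The function $\psi$ is odd, and $1/4\le\psi_0(1)<1$. We claim that
$$1\le\psi(j)\le j\qquad\text{for }j\in[k].\tag{7}$$

The upper bound follows from $|\sin j\theta_r|\le j\sin\theta_r$. For $j\le16$, the lower bound holds term by term. For larger $j$, write $j=4^ru$ with $r\ge2$ and $1<u\le4$. The terms below $r$ sum to at least $-2^r$. The terms above $r$ are nonnegative, and the first three sum to at least $2^r\cdot7u/8$. Thus
$$\psi_0(j)\ge2^r\big(7u/8-1+\sin(\pi u/2)\big)\ge2^r/4\ge1.$$
For the middle inequality, bound the sine below by $2-u$ on $[1,2]$, by $-\frac\pi2(u-2)$ on $[2,2.6]$, and by $-1$ on $[2.6,4]$. This proves (7).

Let $v(j)$ be the vector $\big(2^{r/2}\sin j\theta_r,\,2^{r/2}\cos j\theta_r\big)_r$, scaled to unit length. By the subtraction formula for the sine, for fixed $j$ the value $\psi(j'-j)$ is a linear function of $v(j')$. Its norm is $\sum_r2^r/\psi_0(1)\le64\sqrt k$.

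*Step 3: the trap.* Encode $\ell\in\{0,\dots,k\}^k$ by a word $w(\ell)$ of length $N$: for $j=0,\dots,k$ in turn, list the indices $i$ with $\ell_i=j$ in increasing order, and then write the separator 0.

For $t\in\{0,\dots,H\}^k$ with $\ell'=\operatorname{lev}(t)$, put $a_i=t_i-G\ell_i'$ and
$$x(t)=\frac13\left(\frac{\big(b(w(\ell')_{\le j})\big)_{j\in[N]}}{\sqrt N},\ \frac{a}{G\sqrt k},\ \frac{\big(v(\ell_i')\big)_{i\in[k]}}{\sqrt k},\ \frac{\sum_i\varphi(t_i)}k,\ 1\right).$$
Each of the five blocks has norm at most one. Let $\mathcal X$ be the convex hull of these points, and let $C$ read $\sum_i\varphi(t_i)$ from the fourth block.

Given $\ell$ and $i$, let $\nu$ be the prefix of $w(\ell)$ that ends at its $\ell_i$-th separator, and let $r$ be its length. The prefix is empty if $\ell_i=0$. There is a linear function $A_{\ell,i}$ with
$$A_{\ell,i}(x(t))=G\ell_i+a_i+G\psi(\ell_i'-\ell_i)-2G\sum_{j\le r}\big(1-b(\nu_{\le j})^\top b(w(\ell')_{\le j})\big).\tag{8}$$
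Its norm is at most $3G(2N+\sqrt k+64k+2N)\le225H$. Set $g_i=\max_\ell A_{\ell,i}$.

For (T.1), we show that (8) is at most $t_i$. If $\ell_i'\ge\ell_i$, this follows from (7). If $\ell_i'<\ell_i$, the letter $i$ occurs in $w(\ell')$ after exactly $\ell_i'$ separators, and it does not occur in $\nu$. Their common prefix therefore omits at least $\ell_i-\ell_i'$ letters of $\nu$. By (6), the last term of (8) subtracts at least $G(\ell_i-\ell_i')$. The $\psi$ term is negative, so the bound follows.

For (T.2), inequality (7) shows that the first three terms of (8) total at least $t_i$ when $\ell_i'\le\ell_i$. When $\ell_i'>\ell_i$, they total at least $G\ell_i-\omega+G=\tau_{\ell_i}$. The last term subtracts at most $4GN=\Lambda$. It vanishes when $\ell'\wedge\ell_i=\ell\wedge\ell_i$, because $\nu$ is then a prefix of $w(\ell')$. Writing $x\in\mathcal X$ as $\mathbb E[x(T)]$ and taking expectations gives (4). □

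### 3.3 Traps of polynomial size

The next construction uses the standard local decoder of the Reed–Muller code. See [13] for locally decodable codes, and [4] for their connection with failures of uniform convergence.

**Lemma 3.** *For all $k\ge4$, $G$, and $\omega$, there is an $\omega$-trap with $\Lambda=HQk$, where $Q=O(\log^2k)$ depends only on $k$, and with the following properties. The polytope $\mathcal X$ lies in a unit ball. Each $g_i/(8HQ)$ is 1-Lipschitz with values in $[0,1/4]$. Finally, $\mathcal X$, $C$, and the epigraphs of the $g_i$ have linear programming descriptions of bit size polynomial in $k$ and $G$.*

*Proof.* Put $h=\lceil\log_2k\rceil$ and $s=\lceil\log_hk\rceil\le h$. Let $Q$ be a power of two in $(h^2,2h^2]$, and put $N=Q^s\le(hk)^3$. Choose $I\subset\mathbb F_Q$ of size $h$, and identify $[k]$ with a subset of $I^s$.

Extend a message $w\in\{0,1\}^k$ by zeros to $I^s$, and then to a polynomial of degree less than $h$ in each variable. Evaluate it at all $N$ points of $\mathbb F_Q^s$, and apply an additive map $\mathbb F_Q\to\mathbb F_2$ that sends 1 to 1. Each bit of the resulting codeword is the parity of a fixed set of message bits. The polynomial has total degree at most $Q-2$, so it sums to zero on every line. Hence the code bits on any line through $i$, with $i$ removed, have parity $w_i$.

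The *parity polytope* is the convex hull of the binary vectors of even weight. It has an extended formulation of linear size with variables in $[0,1]$ [8]. For $u\in[0,1]^N$, let $P_i(u)$ be the average, over the punctured lines through $i$, of the $L_1$ distance from the restriction of $u$ to the parity polytope. Then $P_i$ is convex, lies in $[0,1]$, and equals $w_i$ at the codeword of $w$. The $(N-1)/(Q-1)$ punctured lines are disjoint, so
$$|P_i(u)-P_i(u')|\le Q\|u-u'\|_1/N.\tag{9}$$

Use variables $1\ge z_{i1}\ge\dots\ge z_{iH}\ge0$ for $i\in[k]$, and blocks $u^0,\dots,u^{k-1}\in[0,1]^N$. By convention, $z_{ir}=1$ for $r\le0$ and $z_{ir}=0$ for $r>H$. The message of block $j$ is $(z_{i,\tau_j})_{i\in[k]}$. Require each coordinate of $u^j$, together with the message coordinates that define it, to lie in the parity polytope. Set
$$C=\sum_i\Big(1+\sum_{r=1}^H(\varphi(r)-\varphi(r-1))z_{ir}\Big),$$
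$$g_i=\max_{0\le j\le k}\Big\{G\sum_{j'<j}P_i(u^{j'})+\sum_{\tau_{j-1}<r\le\tau_j}z_{ir}\Big\}-\omega.$$

Property (T.1) holds with $z_{ir}=\mathbf 1\{t_i\ge r\}$ and exact codewords.

For (T.2), choose $T$ with $\Pr(T_i\ge r)=z_{ir}$. Fix $\ell$ and $i$, and let $e$ be the probability in (4). For $j<\ell_i$, each message coordinate of block $j$ is within $e$ of the binary message $(\mathbf 1\{\ell_{i'}>j\})_{i'}$, whose $i$-th bit is 1. The parity constraints and a union bound put each coordinate of $u^j$ within $ke$ of the corresponding codeword. By (9), $P_i(u^j)\ge1-Qke$. The term $j=\ell_i$ in $g_i$ is therefore at least $\mathbb E\min\{T_i,\tau_{\ell_i}\}-HQke$, which is (4).

Finally, form $x$ from four groups of variables: the $u^j$, the $z_{ir}$, the auxiliary variables, and the constant 1. Divide a group with $r$ coordinates by $2\lceil\sqrt r\,\rceil$. Then $\|x\|\le1$. By (9) and the Cauchy–Schwarz inequality, $g_i$ has Lipschitz constant at most $4(HQ+H)\le8HQ$. Also $0\le g_i\le2H$. □

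## 4 Lower bounds for every ambiguity rule

Both lower bounds use the following scheme against $M$ ambiguity rules. Put $G=200kM$, draw $\omega$ uniformly, and take an $\omega$-trap. Each *type* $i\in[k]$ has probability $p\le1/k$, and type 0 has the remaining probability. For a scale $Z$, the recourse cost will be $1+g_i(x)/Z$ under type $i$ and constant under type 0. The first-stage cost is $\eta C(x)$, with $\eta=pH/(8Z)$. Let $S$ be the set of nonzero types in the sample.

For each rule we will construct a convex nondecreasing function $\Psi$ that depends only on the coordinates in $S$ and is stochastically independent of $\omega$. With probability at least $1-1/(40M)$, it will satisfy
$$\Psi(g(x)/Z)-\eta\delta\le\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[V(x,\xi)]\le\Psi(g(x)/Z)\qquad\forall x\in\mathcal X.\tag{10}$$

Under (10), every solution $x$ of (1) is a $\delta$-minimizer of $C+\Psi(g/Z)/\eta$. Lemma 1 applies except with probability $5k/G=1/(40M)$. If also $|S|\le k/2$, comparison with the point where $C=k$ and $g=0$ gives
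$$\operatorname{Reg}(x)\ge p\cdot\frac k2\cdot\frac H{2Z}-\eta k=\frac{pkH}{8Z}.\tag{11}$$
Thus (11) holds for all solutions of all $M$ models with probability at least $0.95-\Pr(|S|>k/2)$.

### 4.1 Ambiguity sets with unrestricted support

**Theorem 1.** *There are absolute constants $c_0>0$ and $d_0$ with the following property. For all $d\ge d_0$, $n\ge1$, and $M\ge1$, there are an integer $m$ and a random instance satisfying (A.1)–(A.4), with $\Xi=\mathbb R^m$ and*
$$V(x,\xi)=\max_{r\in[m]}(Bx+\xi)_r,$$
*such that the following holds for any $M$ ambiguity rules. With probability at least $0.9$ over the instance and the sample, every optimal solution $x$ of each of the $M$ models (1) satisfies*
$$\operatorname{Reg}(x)\ge c_0\min\Big\{1,\frac d{n\ln d}\Big\}.$$
*In particular, for any given $M$ rules, the same conclusion holds on some fixed instance.*

*Proof.* This $V$ has the form (2), with $\Pi$ the unit simplex. Use Lemma 2 with $k$ of order $d/\ln d$, and pad $x$ with zeros. Put $Z=900H$ and $p=\min\{1/k,1/(40n)\}$. Markov's inequality gives $\Pr(|S|>k/2)\le0.05$, and (11) equals $pk/7200$. It remains to construct the instance and prove (10).

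*The instance.* Write $g_i/Z=\max_{w\in[W]}a_{i,w}$, where $W=(k+1)^k$ and each linear function $a_{i,w}$ has norm at most $1/4$. For large integers $J$ and $L$, form $J$ blocks of rows. Index the rows of each block by the words in $[W]^L$. Independently of $\omega$ and of the sampled types, draw:

- a uniform injection $\iota:[k]\to[J]$;
- a uniform length in $\{0,\dots,L-1\}$;
- independent uniform words $\nu_1,\dots,\nu_k$ over $[W]$ of that length.

In block $\iota(i)$, a row whose index begins with $\nu_i$ followed by the letter $w$ has $(Bx)_r=a_{i,w}(x)$. The other rows of that block equal $-1/4$. All rows of the remaining blocks equal $1/4$. Under type $i$, $\xi$ is the indicator vector of block $\iota(i)$. Under type 0, $\xi=0$. The recourse costs are $1+g_i(x)/Z$ and $1/4$, respectively, and (A.1)–(A.4) hold.

*Two comparison vectors.* For a given rule, define
$$\rho(u)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\max_r(u+\xi)_r.$$
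This function is convex, nondecreasing, and 1-Lipschitz in the maximum norm. It is determined by the sampled types and the restriction of $\iota$ to $S$.

For $z\in\mathbb R^k$ and words $\mu=(\mu_1,\dots,\mu_k)$, define $u^+(z,\mu)\in\mathbb R^m$ as follows. In block $\iota(i)$ with $i\in S$, the rows beginning with $\mu_i$ equal $z_i$, and the other rows equal $-1/4$. Every other block equals $1/4$. Obtain $u^-(z,\mu)$ by changing the blocks $\iota(i)$ with $i\notin S$ to $-1/4$.

Given $x$, put $z=g(x)/Z\in[0,1/4]^k$, and choose $w_i$ with $a_{i,w_i}(x)=z_i$. Write $\nu w=(\nu_iw_i)_i$ for the extended words. Then
$$u^-(z,\nu w)\le Bx\le u^+(z,\nu).$$
Set $\Psi(z)=\rho(u^+(z,\nu))$. This function has the required properties and satisfies the upper bound in (10). The lower bound follows if
$$\Gamma(z,w)=\rho(u^+(z,\nu))-\rho(u^-(z,\nu w))\le\eta\delta\tag{12}$$
for all $z\in[0,1/4]^k$ and $w\in[W]^k$. Note that $\Gamma\ge0$ on this set.

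*Bounding the gap.* Fix $z$ and draw $w$ uniformly. Condition on the types and on $\iota$. Let $\beta_j$ be the mean of $\rho(u^+(z,\mu))$ over independent uniform words $\mu_i$ of length $j$. Averaging over the length of $\nu$ gives a telescoping sum:
$$\mathbb E\big[\rho(u^+(z,\nu))-\rho(u^+(z,\nu w))\big]=\frac{\beta_0-\beta_L}{L}\le\frac1L.$$

Next condition on the types, the restriction of $\iota$ to $S$, and $\nu w$. This fixes $\mathcal P$ and $u^+=u^+(z,\nu w)$. Choose $\mathbb P\in\mathcal P$ that nearly attains $\rho(u^+)$. For each $\xi$, consider the first row that maximizes $u^++\xi$. Passing to $u^-$ lowers the maximum only if this row lies in a block $\iota(i)$ with $i\notin S$. That event has conditional probability at most $k/J$, and the loss is at most $1/2$. Integrating against $\mathbb P$ and letting its optimality gap tend to zero gives
$$\mathbb E\big[\rho(u^+(z,\nu w))-\rho(u^-(z,\nu w))\big]\le k/J.$$

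Let $\mathcal N$ be a finite $\eta\delta/4$-net of $[0,1/4]^k$ in the maximum norm. Since $\Gamma\ge0$,
$$\mathbb E\max_{z\in\mathcal N,\,w}\Gamma(z,w)\le|\mathcal N|\,W^k\,(1/L+k/J).$$
Choose $L$ and $J$, independently of the rule, so that the right side is at most $\eta\delta/(80M)$. The function $\Gamma(\cdot,w)$ is 2-Lipschitz. Markov's inequality now gives (12) with probability at least $1-1/(40M)$. □

A *DRO procedure* consists of an ambiguity rule for each $m$ and $\Xi$, together with a way to select an optimal solution of (1) from the model and the sample.

**Corollary 1.** *Let $\mathcal R(d,n)$ be the infimum, over DRO procedures, of the worst expected regret over instances satisfying (A.1)–(A.4), with $m$ unrestricted. There is an absolute constant $c_1>0$ such that, for $d\ge d_0$,*
$$c_1\min\Big\{1,\frac d{n\ln d}+\frac1{\sqrt n}\Big\}\le\mathcal R(d,n)\le\min\Big\{4,\frac{8d\ln(3n)+6}n+\frac4{\sqrt n}\Big\}.$$
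*SAA attains the upper bound.*

*Proof.* By (A.3), every solution $x$ of (1) has $c^\top(x-x^*)\le2$, and hence regret at most 4. Proposition 1 completes the upper bound.

Theorem 1 gives the term involving $d$ in the lower bound. For the other term, take $\mathcal X=[-1,1]\times\{0\}$ and $V=|x_1-\xi|$, with $\xi\in\{-1,1\}$ of mean $\theta$ or $-\theta$, where $\theta=1/(4\sqrt n)$. The two regrets of any decision sum to $2\theta$. By Pinsker's inequality, the two sample distributions are within total variation distance $1/2$. One of the expected regrets is therefore at least $\theta/2$. □

**Remark 1.** *Tuning a radius by validation uses the model, so the tuned set is not an ambiguity rule. Theorem 1 still covers tuning over a prescribed finite grid, because all $M$ candidates fail together. Neither $d$ nor the regret bound depends on $M$.*

### 4.2 Recourse problems of polynomial size

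The number of rows in Theorem 1 is doubly exponential. We now obtain polynomial size for ambiguity sets that leave deterministic rows fixed. The supply-allocation experiments in [9] follow this convention, since only the demands are perturbed.

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. For all $n\ge2$ and $M\ge1$, there is a random instance satisfying (A.1)–(A.4), of bit size polynomial in $n$ and $M$ and with $\Xi=\mathbb R^q\times\{0\}$, such that the following holds for any $M$ ambiguity rules. With probability at least $0.9$ over the instance and the sample, every optimal solution $x$ of each of the $M$ models (1) satisfies $\operatorname{Reg}(x)\ge c_2/\ln^2n$.*

*Proof.* Use Lemma 3 with $k=2n$, $p=1/k$, and $Z=8HQ$. Then $|S|\le k/2$ always, and (11) equals $1/(64Q)$. We identify $\Xi$ with $\mathbb R^q$, where $q$ is a perfect square chosen below.

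Let $U=[-q^{-1/2},q^{-1/2}]^q$. Draw independent uniform vertices $\kappa_1,\dots,\kappa_k$ of $U$, independently of $\omega$ and of the types. For $A\subseteq[k]$, put
$$h_A(\xi)=\max\{\pi^\top\xi:\pi\in U,\ \kappa_i^\top\pi\le1/2\ \ \forall i\in A\},$$
and define
$$V(x,\xi)=\max\Big\{h_\emptyset(\xi),\ \tfrac14+h_{[k]}(\xi),\ \max_{i\in[k]}\big(g_i(x)/Z+\kappa_i^\top\xi\big)\Big\}.\tag{13}$$
Type $i$ is $\xi=\kappa_i$. Assumptions (A.1), (A.3), and (A.4) hold.

By Lemma 3 and linear programming duality, (13) is the value of a linear program of polynomial size. Copy $\xi$ into recourse variables using $q$ rows, so that it appears in no other row. Then add positive and negative slacks to every row, priced above the largest coordinate, in absolute value, of a basic dual solution. This leaves $V$ unchanged, keeps the bit size polynomial, and ensures (A.2).

For fixed $\pi\in U$, Hoeffding's inequality gives
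$$\Pr(\kappa_i^\top\pi>1/2)\le e^{-q/8}.\tag{14}$$
Hence, except with probability $k^2e^{-q/8}$, we have $\kappa_i^\top\kappa_j\le1/2$ for all $i\ne j$. Call this event $\mathcal E$. On $\mathcal E$, we have $V(x,\kappa_i)=1+g_i(x)/Z$.

Define
$$V^+(z,\xi)=\max\Big\{h_\emptyset(\xi),\ \tfrac14+h_S(\xi),\ \max_{i\in S}(z_i+\kappa_i^\top\xi)\Big\},$$
and define $V^-$ by replacing $h_S$ with $h_{[k]}$. On $\mathcal E$, each $\kappa_i$ with $i\notin S$ is feasible in the definition of $h_S$. Therefore $V^-\le V\le V^+$ at $z=g(x)/Z$. Let $\Psi$ and $\Psi^-$ be the worst-case expectations of $V^+$ and $V^-$ over $\mathcal P$. Then $\Psi$ has the required properties, and it remains to bound $\Psi-\Psi^-\ge0$.

Fix $z\in[0,1/4]^k$, and condition on the types and on $(\kappa_i)_{i\in S}$. This fixes $\mathcal P$ and $V^+$. Both $V^+$ and $V^-$ lie between $h_\emptyset$ and $h_\emptyset+1/4$. They agree at $\xi$ unless the first optimal vertex for $h_S(\xi)$ violates a constraint with $i\notin S$. By (14), this has conditional probability at most $ke^{-q/8}$. Integrating against a distribution that nearly attains $\Psi(z)$ gives
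$$\mathbb E[\Psi(z)-\Psi^-(z)]\le ke^{-q/8}.$$

Both functions are 1-Lipschitz in the maximum norm. Take an $\eta\delta/4$-net of $[0,1/4]^k$ with at most $(\eta\delta)^{-k}$ points. By Markov's inequality, $\mathcal E$ and (10) both hold except with probability
$$\big(k^2+2k(\eta\delta)^{-k-1}\big)e^{-q/8}.$$
Since $\ln(1/(\eta\delta))=O(H\ln\Theta)$, a value of $q$ polynomial in $n$ and $M$ makes this at most $1/(40M)$. □

**Remark 2.** *Theorems 1 and 2 concern exact optimal solutions, and the proofs tolerate only exponentially small optimization errors. Some restriction on the error is necessary, because the ridge solution in (3) solves the SAA problem to within $n^{-1/2}$.*

## 5 Ambiguity sets that use the model

The lower bounds rely on the ambiguity set being chosen without the recourse function. A set that can evaluate this function inherits the guarantee of a regularized decision.

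Split the sample into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Compute $x^{\rm ridge}$ from the first part, and let $\hat v$ be the average of $V(x^{\rm ridge},\cdot)$ over the second.

**Proposition 2.** *Assume (A.1)–(A.4) and $n\ge2$. Put $\varepsilon=\sqrt{8\ln n/n_2}$ and*
$$\mathcal P=\{\mathbb P\in\mathcal M(\Xi):\mathbb E_{\mathbb P}[V(x^{\rm ridge},\xi)]\le\hat v+\varepsilon\}.$$
*Any solution $x$ of (1) satisfies $\mathbb E\operatorname{Reg}(x)\le2/\sqrt{n_1}+2\varepsilon+8/n$.*

*Proof.* By Hoeffding's inequality, $\hat v$ is within $\varepsilon$ of $\mathbb E_{\mathbb P^*}[V(x^{\rm ridge},\xi)]$ except with probability $2/n$. In that case $\mathbb P^*\in\mathcal P$, and optimality of $x$ gives
$$F(x)\le c^\top x^{\rm ridge}+\hat v+\varepsilon\le F(x^{\rm ridge})+2\varepsilon.$$
Otherwise the regret is at most 4. Now apply (3). □

## 6 Conclusions

For two-stage linear programs with right-hand side uncertainty that satisfy (A.1)–(A.4), no ambiguity set built from the data alone improves the worst-case regret of SAA by more than logarithmic factors. Changing the support or the transport cost can move the decision away from the SAA solution, as in [9]. It cannot remove the dependence on the first-stage dimension, which a ridge penalty or a model-dependent ambiguity set does remove.

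These are worst-case statements about exact solutions of specially built instances. They are consistent with gains on particular distributions, such as the lognormal demands in [9], and they do not concern DRO as a model of risk aversion. We have not determined whether the bound of Theorem 1 holds on instances of polynomial size, or whether a bound for all ambiguity rules holds with network recourse.
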